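\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{\bf Maximum entropy preprocessing in polynomial time:\\ A proof from two inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis, Keswani and Vishnoi proposed to debias a dataset by replacing it with a maximum entropy distribution. Their main theorem states that this distribution can be approximated in time polynomial in the dimension of the data, and its proof rests on the ellipsoid method. We give a self-contained proof of less than a page. The algorithm keeps one weight per attribute, and multiplies or divides it by a fixed rational number whenever the marginal of that attribute is off target. The analysis uses Jensen's inequality and the fact that a sum of positive terms is at least any one of them. All iterations are exact, so the bound on the bit complexity is immediate. We also give a short proof of a slightly stronger form of their fairness guarantee.
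\end{abstract}

\section{Introduction}

A classifier trained on data that misrepresents a social group tends to inherit the distortion. Celis, Keswani and Vishnoi \cite{CKV} address this before training. They reweight the data, mix it with the uniform distribution on $\{0,1\}^d$, and take the distribution with prescribed marginals that is closest to this mixture in KL-divergence. Although this is a convex program with $2^d$ variables, their main theorem \cite[Theorem 4.4]{CKV} shows that its dual can be solved approximately in polynomial time.

Their proof bounds the dual optimum using strong duality, constructs oracles for the dual objective, and then invokes a theorem of Singh and Vishnoi \cite{SV14} based on the ellipsoid method. This last step carries most of the difficulty, and it was designed for general combinatorial polytopes. It is natural to ask:

\emph{On the hypercube, is there a proof short enough to give in full, with the optimization algorithm and its bit complexity included?}

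\paragraph{Our contributions.}
We give such a proof (Theorem~\ref{thm:main}). Two choices keep it short. First, weights change only by a fixed rational factor. Every quantity in the loop is then a rational number of polynomial length, and there are no numerical errors to track. Second, the factor is so small that a marginal which was off target is still off target \emph{after} the step. Convexity, applied at the new point, then shows that the step made progress. The same convexity inequality also bounds the error at termination and the cost of rounding the output. The only other estimate on the objective comes from keeping one term of a sum. Table~\ref{tab:comparison} compares this with the other routes to the theorem.

We also reprove the fairness guarantees \cite[Theorems 4.1 and 4.5]{CKV} in one paragraph (Theorem~\ref{thm:fair}). Appendix~\ref{app:boundary}, which the main proof does not use, shows that the same algorithm handles marginals on the boundary of the cube.

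\begin{table}[t]
\centering\small
\caption{\textbf{What each route to the theorem requires.} The third column is the highest order of derivative of the dual objective in the analysis.}
\label{tab:comparison}
\vspace{0.1in}
\begin{tabular}{llcc}
\toprule
Route & Optimization theory used & Order & Arithmetic in the loop\\
\midrule
\cite[Section 4]{CKV}, via \cite{SV14} & ellipsoid method & 1 & approximate\\
\cite[Appendix D]{CKV} & Newton and interior-point methods & 3 & approximate\\
\cite[Remark 2.9]{SV14} & smooth gradient descent & 2 & approximate\\
This paper & none & 1 & exact\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The relevant work is of two kinds. The first applies general convex optimization to the dual: the ellipsoid method \cite{SV14,SV19}, interior-point methods \cite{BLNW}, and first- and second-order methods \cite{BFG}. The simplest earlier route to the theorem that we know is projected gradient descent, which Singh and Vishnoi suggest, with details omitted. It needs a bound on the optimum, a bound on the Hessian, a convergence theorem, and a treatment of inexact gradients. We keep only the first of these. Our Lemma~\ref{lem:two}(b) is the hypercube case of their bounding box, in the sublevel-set form of \cite[Lemma 2.2]{BLNW}. Using such a bound to pass from a small gradient to a small optimality gap is standard. The closed form \eqref{eq:g} is taken from \cite{CKV}.

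The second kind corrects marginals by multiplicative updates, as in iterative scaling and coordinate descent \cite{DR,DPS,HHCL}. Asadpour et al.\ \cite{AGMOS} do this for spanning trees, and Chen and Liu \cite{CL} recently used stochastic coordinate descent to choose external fields. Our update rule belongs to this family and is not new. Raising or lowering a weight by a fixed factor is the rule of Agrawal, Zadimoghaddam and Mirrokni \cite{AZM} for high-entropy matchings. Counting corrections by the drop in a bounded entropy potential is the multiplicative weights argument of Hardt and Rothblum \cite{HR}; see also \cite{HLM}. What we add is a way of combining these ideas that yields the whole theorem of \cite{CKV} from two one-line inequalities. No result of the cited papers is assumed in our proofs.

\section{Preliminaries}

\subsection{Dataset \& domain}
Let $\Omega=\{0,1\}^d$. A dataset is a set $\cS\subseteq\Omega$ with a multiplicity $n_\alpha\ge1$ for each $\alpha\in\cS$. One coordinate $Z$ is the protected attribute, and another coordinate $Y$ is the class label. Inputs to algorithms are rational, and running time counts bit operations. Logarithms are natural unless a base is shown.

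\subsection{Fairness metrics}
\begin{definition}[\bf Representation and statistical rates]
A distribution $p$ on $\Omega$ has representation rate $\tau$ if $p[Z=z]\ge\tau\,p[Z=z']$ for all $z,z'\in\{0,1\}$. It has statistical rate $\tau$ for the label $y$ if $p[Y=y\mid Z=z]\ge\tau\,p[Y=y\mid Z=z']$ for all $z,z'\in\{0,1\}$.
\end{definition}

\subsection{The maximum entropy framework}
Given a prior distribution $q>0$ on $\Omega$ and a marginal vector $\theta$, the max-entropy distribution $p^\star$ minimizes $\KL(p\|q)$ over distributions $p$ with mean $\theta$. For $\lambda\in\R^d$, define the dual objective, the tilted distribution and its mean by
\[
h(\lambda):=\log\sum_{\alpha\in\Omega}q(\alpha)e^{\inner{\alpha-\theta,\lambda}},\qquad
p_\lambda(\alpha):=q(\alpha)e^{\inner{\alpha-\theta,\lambda}-h(\lambda)},\qquad
m(\lambda):=\sum_{\alpha\in\Omega}p_\lambda(\alpha)\,\alpha .
\]
Note that $h(0)=0$. The computational problem is to minimize $h$.

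To see why this is the right problem, observe that $\KL(p\|p_\lambda)=\KL(p\|q)+h(\lambda)$ for every $p$ with mean $\theta$. At a minimizer $\lambda^\star$ the gradient $m(\lambda^\star)-\theta$ vanishes. Hence $p^\star=p_{\lambda^\star}$ and $\KL(p^\star\|p_\lambda)=h(\lambda)-h(\lambda^\star)$.

\section{Our framework}

\subsection{Prior distributions}
The priors of \cite{CKV} have the form
\[
q:=C\,u+(1-C)\,w,
\]
where $u$ is uniform on $\Omega$, $w$ is a distribution on $\cS$, and $C\in(0,1]$. Put $L:=d+\lceil\log_2(1/C)\rceil$, so that $q(\alpha)\ge C2^{-d}\ge e^{-L}$ for all $\alpha$. With $x^\alpha:=\prod_i x_i^{\alpha_i}$, the generating polynomial of $q$ is
\begin{equation}\label{eq:g}
g(x):=\sum_{\alpha\in\Omega}q(\alpha)x^\alpha
=C\prod_{i=1}^d\frac{1+x_i}{2}+(1-C)\sum_{\alpha\in\cS}w(\alpha)x^\alpha .
\end{equation}

\subsection{Marginal vectors}
We store $\lambda$ through the weights $x_i=e^{\lambda_i}$, so that $p_\lambda(\alpha)=q(\alpha)x^\alpha/g(x)$. Fix $i$ and write $g(x)=Ax_i+B$, where $A,B>0$ do not depend on $x_i$. Then
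\begin{equation}\label{eq:m}
m_i=\frac{Ax_i}{Ax_i+B}=1-\frac{g(x)|_{x_i=0}}{g(x)} .
\end{equation}
Thus $d+1$ evaluations of \eqref{eq:g} give all the marginals. Algorithm~\ref{alg} moves them towards $\theta$.

\begin{algorithm}[ht]
\caption{Fixed-factor scaling}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $w$, $C$, $\theta$, and a step $\gamma\in(0,1)$
\STATE $x\gets(1,\dots,1)$
\WHILE{some $i$ has $|m_i-\theta_i|>2\gamma$, with $m_i$ computed by \eqref{eq:m}}
\STATE for one such $i$, multiply $x_i$ by $1+\gamma$ if $m_i<\theta_i$, and otherwise divide $x_i$ by $1+\gamma$
\ENDWHILE
\STATE {\bfseries return} $x$, which represents $\lambda=(\log x_1,\dots,\log x_d)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

\subsection{Computability of maximum entropy distributions}
The following lemma contains the two estimates on $h$ that we need.

\begin{lemma}[\bf Two inequalities]\label{lem:two}
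Let $\theta\in[\eta,1-\eta]^d$ with $\eta\ge0$. For all $\lambda,\mu\in\R^d$,
\[
\text{\rm(a)}\quad h(\lambda)-h(\mu)\le\inner{m(\lambda)-\theta,\ \lambda-\mu},
\qquad\qquad
\text{\rm(b)}\quad h(\lambda)\ge\eta\|\lambda\|_1-L .
\]
\end{lemma}

\begin{theorem}[\bf Computing max-entropy distributions; {\cite[Theorem 4.4]{CKV}}]\label{thm:main}
Let $\eta>0$. Given a distribution $w$ on $\cS$, $C\in(0,1]$, $\theta\in[\eta,1-\eta]^d$ and $\varepsilon>0$, the function $h$ has a minimizer $\lambda^\star$, and a deterministic algorithm finds a rational vector $\lambda^\circ$ with
\[
h(\lambda^\circ)\le h(\lambda^\star)+\varepsilon
\]
in time polynomial in $d$, $1/\eta$, $1/\varepsilon$ and the bit lengths of $\theta$, $w$ and $C$.
\end{theorem}

\noindent
The proofs are in Sections~\ref{sec:lemma} and~\ref{sec:main}.

\begin{remark}
In \cite{CKV}, $C$ is a fixed parameter, while here it may be part of the input. The condition $C>0$ is implicit there, since their bound on $\lambda^\star$ is infinite at $C=0$. Without it, $\lambda^\star$ need not exist: if $C=0$, $\cS=\{00,11\}$ and $\theta=(\frac13,\frac23)$, then $h(-t,t)=-t/3$.
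\end{remark}

\subsection{Fairness guarantees}
Let $N_{y,z}$ be the number of data points with $Y=y$ and $Z=z$, counted with multiplicity. As is implicit in \cite{CKV}, we assume that these four numbers are positive. For $\tau\in(0,1]$, their reweighting algorithm gives a point $\alpha\in\cS$ with $Y=y$ and $Z=z$ the weight
\begin{equation}\label{eq:w}
w(\alpha)\ \propto\ n_\alpha\,\tau^{1-z}\,\frac{N_{y,0}+N_{y,1}}{N_{y,z}} .
\end{equation}

\begin{theorem}[\bf Fairness guarantees]\label{thm:fair}
With the weights \eqref{eq:w}, the prior $q$ has statistical rate $\tau$ for each label $y$. Further, let $p$ be any distribution with $\frac12\le p[Z=1]\le\frac1{1+\tau}$, and put
\[
\delta:=\max_z\big|\,p[Y=y,Z=z]-q[Y=y,Z=z]\,\big| .
\]
Then $p$ has representation rate $\tau$ and, for the label $y$, statistical rate
\[
\tau\cdot\frac{C-4\delta}{C+4\delta}\ \ge\ \tau-\frac{4\delta(1+\tau)}{C+4\delta}.
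\]
\end{theorem}

\noindent
For $p=p^\star$, the probability $p[Z=1]$ is the protected coordinate of $\theta$, and the right-hand side is the bound of \cite[Theorem 4.5]{CKV}. The proof is in Section~\ref{sec:fair}.

\section{Conclusion, limitations, and future work}
The computability theorem of \cite{CKV} depends on two features of the prior: its generating polynomial is easy to evaluate, and it gives every point mass at least $e^{-L}$. Our proof applies to any prior on the hypercube with these features.

The aim here is a short proof, and we make no claim about practical speed. Our running time is polynomial in $1/\varepsilon$, as the theorem asks, whereas ellipsoid and Newton methods need a number of iterations polynomial in $\log(1/\varepsilon)$ \cite{SV14,CKV}. It would be interesting to obtain that dependence by an equally short argument.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:two}}\label{sec:lemma}
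(a) By Jensen's inequality,
\[
h(\mu)-h(\lambda)=\log\mathbb{E}_{\alpha\sim p_\lambda}\,e^{\inner{\alpha-\theta,\,\mu-\lambda}}\ \ge\ \inner{m(\lambda)-\theta,\ \mu-\lambda}.
\]
(b) In the sum defining $h(\lambda)$, keep only the term in which $\alpha_i=1$ exactly when $\lambda_i>0$. It has $q(\alpha)\ge e^{-L}$ and $(\alpha_i-\theta_i)\lambda_i\ge\eta|\lambda_i|$ for every $i$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
By rounding them up, we may assume that $1/\eta$ and $1/\varepsilon$ are integers. Run Algorithm~\ref{alg} with $\gamma:=\eta\varepsilon/(8L)$.

\paragraph{Number of steps.}
Multiplying $x_i$ by $1+\gamma$ multiplies the numerator of $m_i=Ax_i/(Ax_i+B)$ by $1+\gamma$ and increases the denominator, so it raises $m_i$ by at most $\gamma$. Division is the reverse move, so it lowers $m_i$ by at most $\gamma$. Hence, when a step leads from $\mu$ to $\lambda$, we still have $m_i(\lambda)-\theta_i<-\gamma$ if it was a multiplication, and $m_i(\lambda)-\theta_i>\gamma$ if it was a division. In both cases (a) gives
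\[
h(\lambda)-h(\mu)\le-\gamma\log(1+\gamma)\le-\gamma^2/2 .
\]
Since $h(0)=0$, and $h\ge-L$ by (b), there are at most $T:=2L/\gamma^2$ steps.

\paragraph{Accuracy.}
By (b), the closed set $\{h\le0\}$ lies in the $\ell_1$-ball of radius $L/\eta$. It contains the final point $\lambda$ and, being compact, a minimizer $\lambda^\star$ of $h$. By (a) and the stopping rule,
\[
h(\lambda)-h(\lambda^\star)\le2\gamma\,\|\lambda-\lambda^\star\|_1\le4\gamma L/\eta=\varepsilon/2 .
\]

\paragraph{Bit complexity.}
At all times $x_i=(1+\gamma)^{k_i}$ for an integer vector $k$ with $\|k\|_1\le T$. So each $x_i$ has $O(T\log(1/\gamma))$ bits, and \eqref{eq:g} and \eqref{eq:m} are evaluated exactly in polynomial time. At the end, compute from the power series a rational $s$ within $\varepsilon/(2T)$ of $\log(1+\gamma)$, and output $\lambda^\circ:=sk$. Since every $|m_i-\theta_i|$ is at most $1$, (a) gives $h(\lambda^\circ)-h(\lambda)\le\|\lambda^\circ-\lambda\|_1\le\varepsilon/2$. \qed

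\subsection{Proof of Theorem~\ref{thm:fair}}\label{sec:fair}
By \eqref{eq:w}, $w[Y=y,Z=0]=\tau\,w[Y=y,Z=1]$. So the numbers
\[
a_z:=q[Y=y,Z=z]=C/4+(1-C)\,w[Y=y,Z=z]
\]
satisfy $a_0/a_1\in[\tau,1]$ and $a_z\ge C/4$. With $\pi_z:=p[Z=z]$, the hypothesis on $p$ says that $\pi_0/\pi_1\in[\tau,1]$, which gives the representation rate. Put $\kappa:=4\delta/C$. We may assume $\kappa<1$, since otherwise the claimed statistical rate is at most $0$. As $\delta\le\kappa a_z$, the probability $p[Y=y,Z=z]$ lies between $(1-\kappa)a_z$ and $(1+\kappa)a_z$. A quotient of two numbers in $[\tau,1]$ is at least $\tau$, so
\[
\frac{p[Y=y\mid Z=z]}{p[Y=y\mid Z=z']}
\ge\frac{1-\kappa}{1+\kappa}\cdot\frac{a_z/a_{z'}}{\pi_z/\pi_{z'}}
\ge\tau\cdot\frac{C-4\delta}{C+4\delta}.
\]
The weaker bound in the theorem equals $(\tau C-4\delta)/(C+4\delta)$, so it follows from $\tau\le1$. Finally, summing $\tau a_1\le a_0\le a_1$ over $y$ shows that $p=q$ satisfies the hypothesis. In that case $\delta=0$, so $q$ has statistical rate $\tau$. \qed

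\appendix

\section{Marginals on the boundary}\label{app:boundary}
It is noted in \cite{CKV}, without details, that the results of \cite{SV19} remove the interiority assumption on $\theta$. Algorithm~\ref{alg} achieves this with a different step. The truncation below is the idea of \cite{SV19}, specialized to the cube.

\begin{theorem}[\bf No dependence on $\eta$]
For every $\theta\in[0,1]^d$, a rational $\lambda^\circ$ with $h(\lambda^\circ)\le\inf h+\varepsilon$ can be found in time polynomial in $d$, $1/\varepsilon$ and the bit lengths of $\theta$, $w$ and $C$.
\end{theorem}

\begin{proof}
Take $1/\varepsilon$ to be an integer, and put $\gamma:=(\varepsilon/(20dL))^2$ and $R:=L+\log(1/\gamma)\le2L/\sqrt\gamma$. In Section~\ref{sec:main}, only the paragraph on accuracy needs $\eta>0$. So it suffices to show that the final point $\lambda$ satisfies $h(\lambda)\le h(\mu)+\varepsilon/2$ for every $\mu$.

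Any two values of $q$ are within a factor $e^L$ of each other, and hence so are $A$ and $B$ in \eqref{eq:m}. It follows that, for every $\nu\in\R^d$,
\begin{equation}\label{eq:tail}
-e^{L-\nu_i}\ \le\ m_i(\nu)-1\ \le\ m_i(\nu)-\theta_i\ \le\ m_i(\nu)\ \le\ e^{L+\nu_i}.
\end{equation}
Thus the algorithm raises $x_i$ only when $x_i<e^L/(2\gamma)$, and lowers it only when $x_i>2\gamma e^{-L}$. As $1+\gamma\le2$, its iterates stay in $[-R,R]^d$.

Now truncate the coordinates of $\mu$ to $[-R,R]$, one at a time, to obtain $\bar\mu$. Since $\partial_ih=m_i-\theta_i$, by \eqref{eq:tail} each truncation raises $h$ by at most $\int_R^\infty e^{L-t}\,dt=\gamma$. Lemma~\ref{lem:two}(a) and the stopping rule then give
\[
h(\lambda)-h(\mu)\le h(\lambda)-h(\bar\mu)+d\gamma\le4d\gamma R+d\gamma\le10dL\sqrt\gamma=\varepsilon/2 .\qedhere
\]
\end{proof}

\end{document}
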